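# A Short Proof of the Regret Bound for Switching Constant Rebalanced Portfolios

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kozat and Singer showed that a sequential investor can compete with the best piecewise constant rebalanced portfolio without knowing the horizon, the number of switches, or their times. Their proof mixes over all partitions of time and imports both the Cover–Ordentlich theorem and path weight estimates from source coding. We give a short proof that imports neither. The bound within a segment follows from one observation: convolving a multinomial distribution with itself cannot increase its largest probability. The segments are then joined by a one-line recursion of fixed-share type. The constants are at least as good as the original ones, and for $m$ stocks the cost of period $t$ is $O(t^{m-1})$, against the stated $O(t^{m+1})$.**

***Index Terms*—Fixed share, multinomial distribution, portfolio, regret, switching, universal.**

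## I. Introduction

This paper concerns decisions whose payoffs multiply over time. In each period one chooses convex weights for $m$ nonnegative outcomes not yet seen, and the running score is multiplied by their weighted average. For an investor, the outcomes are stock returns and the score is wealth. When probabilistic models are combined, the outcomes are the probabilities they give to the next observation, and the score is a likelihood.

In either application the best weights may change over time. Kozat and Singer [1, Theorem 1] proved that one can compete with all piecewise constant weights at a logarithmic cost per piece. We reprove that theorem, including its constants and its complexity claim. The only facts taken as known are the multinomial distribution, the arithmetic–geometric mean inequality, and the moments of the Dirichlet distribution.

## II. Switching Portfolios as Weighted Combinations

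A market of $m\ge2$ stocks is an arbitrary sequence of price relative vectors $\boldsymbol x[t]\in\mathbb R_+^m$. Components may vanish. We exclude only $\boldsymbol x[t]=\boldsymbol 0$, which ruins every investor and leaves wealth ratios undefined. A portfolio is a point of the simplex $B=\{\boldsymbol b\in\mathbb R_+^m:\sum_jb_j=1\}$. A sequential strategy chooses $\tilde{\boldsymbol b}[t]\in B$ from $\boldsymbol x[1],\dots,\boldsymbol x[t-1]$.

A competitor with $k$ switches picks, in hindsight, times $1=t_0<t_1<\dots<t_{k+1}=n+1$ and a constant rebalanced portfolio $\boldsymbol b_i\in B$ for each segment $t_{i-1}\le t<t_i$. The quantity to be bounded is

$$
R_k[n]=\frac{\displaystyle\max_{t_1,\dots,t_k}\ \max_{\boldsymbol b_1,\dots,\boldsymbol b_{k+1}\in B}\ \prod_{i=1}^{k+1}\prod_{t=t_{i-1}}^{t_i-1}\boldsymbol b_i^T\boldsymbol x[t]}{\displaystyle\prod_{t=1}^n\tilde{\boldsymbol b}^T[t]\boldsymbol x[t]}. \tag{1}
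$$

A bound on (1) must pay for the unknown switching times and for the unknown portfolio in each segment. In [1], the first cost is handled by mixing $2^{n-1}$ strategies with the weights of Willems [2] or of Shamir and Merhav [3], whose estimates are quoted. A transition diagram then turns the mixture into a sequential algorithm.

A lighter tool for this part is the fixed-share update of Herbster and Warmuth [4], applied to portfolios by Y. Singer [5]. Switching rates of order $1/t$ are analyzed in [6]–[8], and a continuous version of the update appears in [9]. Two recent constructions are closest to ours. Zhang, Wang, Zhao, and Jamieson [10] run fixed share on the simplex with the uniform prior. A relative entropy argument gives them switching regret $O(m(k+1)\ln(mn))$, without the constants of [1]. Liu, Prinster, and Orabona [11] use an unnormalized recursion similar to (10) below for three assets and one unknown starting time. Our switching step is a version of these known methods.

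The constants of [1] depend on the harder, second cost. Both [1] and [11] obtain it by quoting the theorem of Cover and Ordentlich [12] on the Dirichlet$(1/2,\dots,1/2)$ version of Cover's portfolio [13]. As shown in [12], that theorem reduces to an inequality for monomials, (8) below, which is the sharp bound for the Krichevsky–Trofimov estimator [14], [15]. Earlier proofs of such bounds construct a matching between the factors of two products [16], establish monotonicity by calculus in the binary case [17], or prove convexity of $x\ln x-\ln\Gamma(x+1/2)$, as in [18, App. A.3].

Our contribution is to read (8) as a comparison of two multinomial probabilities. It then follows from the single line (9), with no matching, differentiation, or Gamma function estimate. The two facts behind (9), the location of the multinomial mode and the effect of convolution on a maximum, are classical. We know of no earlier use of them for this purpose.

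Section III states the bounds. Section IV proves them and describes the algorithm. Section V works a small example.

## III. Upper Bounds

All logarithms are natural, and operation counts are for fixed $m$. Write

$$K_n=2(n+1)^{(m-1)/2}.$$

*Theorem 1:* For each $\epsilon>0$ there is a sequential strategy, depending only on $m$ and $\epsilon$, such that for every market, every $n\ge1$, and every $0\le k<n$,

$$
R_k[n]\le K_n^{\,k+1}\Big(\frac n\epsilon\Big)^k n^\epsilon. \tag{2}
$$

It uses $O(t^{m-1})$ arithmetic operations in period $t$.

The three factors in (2) pay for learning a portfolio in each segment, for locating the switches, and for remaining ready to switch. In the form given by Kozat and Singer, the result reads as follows.

*Corollary 2 ([1, Theorem 1]):* For each $\epsilon>0$, a single sequential strategy with the same complexity satisfies, for every market and all $0\le k<n$, both

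$$
\frac{\ln R_k[n]}n\le\frac{(k+1)(m-1)}2\frac{\ln(n+1)}n+(k+1)\frac{\ln2}n+(k+\epsilon)\frac{\ln n}n+\frac1n\Big(\ln(1+\epsilon)+k\ln\frac1\epsilon\Big) \tag{3}
$$

and

$$
\frac{\ln R_k[n]}n\le\frac{(k+1)(m-1)}2\frac{\ln(n+1)}n+(k+1)\frac{\ln2}n+\frac{3k+1}2\frac{\ln n}n+\frac{r_k}n. \tag{4}
$$

Here $r_k=k\ln(1/\epsilon)$ if $\epsilon\le1/2$, and $r_k=k\ln2+\ln3$ otherwise.

The remainder $r_k$ is the term written $O(k)$ in the theorem of [1] and $O(k+1)$ in its Section II. In [1], the two bounds come from two different weightings.

## IV. Construction of the Universal Portfolio

For a vector $\boldsymbol a$ of $m$ nonnegative integers with sum $|\boldsymbol a|=\ell$, put $\boldsymbol b^{\boldsymbol a}=\prod_jb_j^{a_j}$, with $0^0=1$, and $\binom{\ell}{\boldsymbol a}=\ell!/\prod_ja_j!$. Let $\mu$ be the Dirichlet$(1/2,\dots,1/2)$ distribution on $B$. Its moments are

$$
\int\boldsymbol b^{\boldsymbol a}\,d\mu=\frac{\prod_j(2a_j-1)!!}{m(m+2)\cdots(m+2\ell-2)}, \tag{5}
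$$

where $(2r-1)!!=(2r)!/(2^rr!)$. Equivalently,

$$
C_m(\ell)\int\boldsymbol b^{\boldsymbol a}\,d\mu=\binom{\ell}{\boldsymbol a}\Big/\binom{2\ell}{2\boldsymbol a},
\qquad
C_m(\ell)\triangleq\frac{m(m+2)\cdots(m+2\ell-2)}{1\cdot3\cdots(2\ell-1)}. \tag{6}
$$

*Proof of Theorem 1:* We treat one segment, estimate its constant, and then join the segments.

*1) One segment.* We claim that for every interval $I$ of $\ell\ge1$ periods and every $\boldsymbol v\in B$,

$$
\prod_{t\in I}\boldsymbol v^T\boldsymbol x[t]\le C_m(\ell)\int\prod_{t\in I}\boldsymbol b^T\boldsymbol x[t]\,d\mu(\boldsymbol b). \tag{7}
$$

The product is a nonnegative combination of monomials of degree $\ell$. By (6), it therefore suffices to show that

$$
\boldsymbol v^{\boldsymbol a}\le\binom{\ell}{\boldsymbol a}\Big/\binom{2\ell}{2\boldsymbol a}\qquad\text{whenever }|\boldsymbol a|=\ell. \tag{8}
$$

We may take $\boldsymbol v$ to be $\boldsymbol u=\boldsymbol a/\ell$. Indeed, $\boldsymbol v^{\boldsymbol a}\le\boldsymbol u^{\boldsymbol a}$, because the arithmetic–geometric mean inequality gives $\prod_{u_j>0}(v_j/u_j)^{u_j}\le\sum_jv_j=1$.

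Let $X$ and $Y$ be independent multinomial count vectors, each from $\ell$ draws with probabilities $\boldsymbol u$. For $|\boldsymbol c|=\ell$,

$$
\Pr(X=\boldsymbol c)=\frac{\ell!}{\ell^\ell}\prod_j\frac{a_j^{c_j}}{c_j!}.
$$

Raising $c_j$ by one multiplies the $j$th factor by $a_j/(c_j+1)$, so that factor is largest at $c_j=a_j$. Thus $\boldsymbol a$ is a most likely value of $X$. Since $X+Y$ counts $2\ell$ draws,

$$
\binom{2\ell}{2\boldsymbol a}\boldsymbol u^{2\boldsymbol a}
=\sum_{\boldsymbol c}\Pr(Y=\boldsymbol c)\Pr(X=2\boldsymbol a-\boldsymbol c)
\le\Pr(X=\boldsymbol a)
=\binom{\ell}{\boldsymbol a}\boldsymbol u^{\boldsymbol a}. \tag{9}
$$

Dividing by $\binom{2\ell}{2\boldsymbol a}\boldsymbol u^{\boldsymbol a}>0$ proves (8), and hence (7).

*2) The constant.* We have $C_m(\ell)\le2(\ell+1)^{(m-1)/2}$. For $m=2$ and $m=3$ this follows from

$$
C_2(\ell)=2\prod_{r=2}^{\ell}\frac{2r}{2r-1}\le2\prod_{r=2}^{\ell}\sqrt{\frac r{r-1}}=2\sqrt\ell,
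\qquad C_3(\ell)=2\ell+1,
$$

where we used $(2r-1)^2\ge4r(r-1)$. The remaining cases follow by induction, since $C_{m+2}(\ell)/C_m(\ell)=1+2\ell/m\le\ell+1$. In particular, $C_m(\ell)\le K_n$ for $\ell\le n$.

*3) Joining the segments.* Starting from $F_1\equiv1$, define positive numbers $Z_t$ and positive functions $F_t$ on $B$ by

$$
Z_t=\int F_t(\boldsymbol b)\,\boldsymbol b^T\boldsymbol x[t]\,d\mu,
\qquad
F_{t+1}(\boldsymbol b)=F_t(\boldsymbol b)\,\boldsymbol b^T\boldsymbol x[t]+\frac{\epsilon}{t+1}Z_t. \tag{10}
$$

The strategy is

$$
\tilde{\boldsymbol b}[t]=\frac{\int\boldsymbol b\,F_t(\boldsymbol b)\,d\mu}{\int F_t(\boldsymbol b)\,d\mu}. \tag{11}
$$

This is an average of points of $B$ and uses only $\boldsymbol x[1],\dots,\boldsymbol x[t-1]$. Its gain in period $t$ is $Z_t/\int F_t\,d\mu$. By (10), $\int F_t\,d\mu=(1+\epsilon/t)Z_{t-1}$ for $t\ge2$, so the gains telescope:

$$
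\prod_{t=1}^n\tilde{\boldsymbol b}^T[t]\boldsymbol x[t]=\frac{Z_n}{\prod_{t=2}^n(1+\epsilon/t)}\ge n^{-\epsilon}Z_n. \tag{12}
$$

The inequality uses $1+y\le e^y$ and $\sum_{t=2}^n1/t\le\ln n$.

Now take $1\le s\le q\le n$ and $\boldsymbol v\in B$. Keeping only the first term of the recursion (10) from $F_s$ onward, and then applying (7), gives

$$
Z_q\ge\int F_s(\boldsymbol b)\prod_{t=s}^q\boldsymbol b^T\boldsymbol x[t]\,d\mu
\ge\frac{\min_BF_s}{K_n}\prod_{t=s}^q\boldsymbol v^T\boldsymbol x[t]. \tag{13}
$$

For $s=1$ the minimum is $1$. For $s\ge2$ it is at least $(\epsilon/n)Z_{s-1}$, by the second term of the recursion. Apply (13) to each segment of a competitor in turn, with $s=t_{i-1}$, $q=t_i-1$, and $\boldsymbol v=\boldsymbol b_i$. This yields

$$
Z_n\ge\frac{(\epsilon/n)^k}{K_n^{\,k+1}}\prod_{i=1}^{k+1}\prod_{t=t_{i-1}}^{t_i-1}\boldsymbol b_i^T\boldsymbol x[t].
$$

Together with (12), this is (2). The operation count is verified in Section IV-A. ∎

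*Proof of Corollary 2:* If $\epsilon\le1/2$, take logarithms in (2). Then (3) holds because $\ln(1+\epsilon)>0$, and (4) holds because $k+\epsilon\le(3k+1)/2$.

If $\epsilon>1/2$, give the fraction $1/(1+\epsilon)$ of the initial capital to the strategy with parameter $\epsilon$. Give the rest, which exceeds $1/3$, to the strategy with parameter $1/2$. The two accounts together form a sequential strategy, whose portfolio is the wealth-weighted average of theirs. Applying (2) to the first account gives (3), and applying it to the second gives (4). ∎

### A. Algorithmic Description

Multiplying the last term of (10) by $(\sum_jb_j)^t$ changes nothing on $B$ and makes the recursion homogeneous. Hence $F_t(\boldsymbol b)=\sum_{|\boldsymbol a|=t-1}f_t(\boldsymbol a)\boldsymbol b^{\boldsymbol a}$ on $B$, and it is enough to store the coefficients $f_t$.

Let $D(\boldsymbol a)$ denote the moment (5), and let $\boldsymbol e_j$ be the $j$th unit vector. Start with $f_1(\boldsymbol 0)=D(\boldsymbol 0)=1$, and treat coefficients with a negative index as zero. Period $t$ consists of the following steps.

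1. Invest with $\tilde b_j[t]$ proportional to $\sum_{|\boldsymbol a|=t-1}f_t(\boldsymbol a)D(\boldsymbol a+\boldsymbol e_j)$.
2. Observe $\boldsymbol x[t]$ and form $g(\boldsymbol a)=\sum_jx_j[t]f_t(\boldsymbol a-\boldsymbol e_j)$ for $|\boldsymbol a|=t$.
3. Set $Z_t=\sum_{|\boldsymbol a|=t}g(\boldsymbol a)D(\boldsymbol a)$ and $f_{t+1}(\boldsymbol a)=g(\boldsymbol a)+\frac{\epsilon Z_t}{t+1}\binom t{\boldsymbol a}$.

The moments and multinomial coefficients of degree $t$ come from those of degree $t-1$ through

$$
D(\boldsymbol a+\boldsymbol e_j)=\frac{2a_j+1}{2t-2+m}D(\boldsymbol a),
\qquad
\binom t{\boldsymbol a+\boldsymbol e_j}=\frac t{a_j+1}\binom{t-1}{\boldsymbol a}.
$$

There are at most $(t+1)^{m-1}$ indices of degree $t$, and each needs $O(m)$ operations. Period $t$ therefore takes $O(t^{m-1})$ operations and storage, as claimed.

## V. Example

The construction can be checked by hand. Take $m=2$, $\epsilon=1/2$, $\boldsymbol x[1]=\boldsymbol x[2]=[1\ \ 0]^T$, and $\boldsymbol x[3]=[0\ \ 1]^T$. The first three moments of $b_1$ are $1/2$, $3/8$, and $5/16$. From (10),

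$$
F_2=b_1+\tfrac18,\qquad F_3=b_1^2+\tfrac18b_1+\tfrac7{96},\qquad (Z_1,Z_2,Z_3)=\big(\tfrac12,\tfrac7{16},\tfrac{11}{96}\big).
$$

The strategy holds the fractions $1/2$, $7/10$, and $38/49$ in the first stock. Its final wealth is $\frac12\cdot\frac7{10}\cdot\frac{11}{49}=\frac{11}{140}$, which equals $Z_3/(\frac54\cdot\frac76)$, as (12) requires.

## VI. Conclusion

We proved the switching portfolio theorem of Kozat and Singer without assuming any regret or redundancy bound. The convolution inequality (9) gives the cost of a segment. The constant it yields in (7) is exact, with equality when $\boldsymbol v$ and every $\boldsymbol x[t]$ equal $\boldsymbol e_1$. The fixed-share recursion (10) gives the strategy, the cost of switching, and the implementation, so no mixture over paths or transition diagram is needed.
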